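# On the Representation Power of Arbitrary Pooling: Sums and Products Suffice for Stable Set Functions with Small Continuous Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation theorems for set networks usually fix the pooling operation in advance, which leaves open whether some other pooling could do more. We answer this question for bounded functions of finite multisets in $[0,1]^d$, under two assumptions. The function must be *stable*: moving one point slightly changes it slightly, whatever the cardinality. It must also have *small memory*: any $n$ input points can be replaced by a continuous summary of bounded dimension, or of dimension $o(\log n)$ if the stability is Hölder. We prove that every such function is approximated, uniformly over all cardinalities, by a Lipschitz function of finitely many sums and complex products of continuous point features. The summary need not be smooth, associative, permutation-invariant or bounded across cardinalities. The proof extracts a locally compact local group from the function and applies the local form of Hilbert's fifth problem. Products can always be omitted if and only if $d=1$. We also determine the exact best error of these models on bounded stable targets that are independent of sampling resolution. For such targets, max-pooling and average-pooling together are optimal.

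## 1 Introduction

PointNet [14] and Deep Sets [22] encode each point of a cloud, pool the codes, and decode the result. Bueno and Hylton [2] showed that, once cardinality is unbounded, the pooling decides what can be approximated. Max-pooling gives the functions that are uniformly continuous in the Hausdorff metric $d_H$. Average-pooling gives those that are uniformly continuous in the Wasserstein metric $d_W$. Their compactness method does not reach sum-pooling, and they close by asking for a theory that covers all pooling functions.

We give such a theory for stable models with small continuous memory. It shows that one architecture is universal among them, the **sum–product network**

$$\psi(A)=\rho\Big(\sum_{a\in A}\varphi(a),\ \prod_{a\in A}\chi(a)\Big). \tag{1}$$

Here $\Omega=[0,1]^d$, $\mathbb D$ is the closed complex unit disc, $\varphi:\Omega\to\mathbb R^p$ and $\chi:\Omega\to\mathbb D^q$ are continuous, products are component-wise, and $\rho$ is bounded and Lipschitz. The results address the following points.

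**Arbitrary Pooling:** We do not assume any formula for the pooling. We ask that the output be stable, and that points already read can be replaced by a low-dimensional continuous summary. Every bounded function with these properties is a uniform limit of networks (1) (Theorem 3.4). For example, this covers every continuous recurrent network with compact finite-dimensional state space whose output ignores the input order.

**Standard DeepSets:** For scalar points the products are unnecessary. Sum-pooling with a continuous encoder and a Lipschitz decoder is then universal for the same class. For $d\ge2$ this is false, even if max-pooling and arbitrary decoders are allowed (Theorem 4.1).

**Why Hausdorff and Wasserstein:** Suppose a bounded stable target depends only on the proportions in which points occur, and uniformly continuously on each positive proportion. We find that:

- The best uniform error among all stable small-memory models is half the oscillation of the target in the metric $d_H+d_W$. Neural networks that concatenate max-pooling and average-pooling come arbitrarily close to it (Theorem 4.2).
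- For $d\geq 2$, no such model approximates the truncated travelling-salesman length better than a constant does (Corollary 4.3).

**Scope:** These are statements about the power of pooling operations. The maps in (1) are general continuous and Lipschitz maps, and we give no bound on the widths $p,q$. Architectures that revisit the points, such as stacked self-attention, need not have small memory.

**Related work.** The approach of [2] has been extended to other limit spaces and architectures [11, 21]. Separations between sum, mean and max, uniformly in the input size, are known for graph networks [15]. More general poolings include recurrent aggregators [3], learned commutative monoids [13] and learned quasi-arithmetic means [18]. These works analyze particular families of models. At fixed cardinality, there are lower bounds on latent dimension [17, 20]. To our knowledge, no earlier theorem bounds the power of all stable poolings from continuity and dimension alone.

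The closest precedents lie elsewhere. Li, Nguyen and Woodruff [12] convert turnstile streaming algorithms into linear sketches. Their states are discrete, and their streams allow deletions, which supply a group structure. Theorems of Pitman–Koopman–Darmois type, such as Denny's for continuous scalar statistics [5], derive sums from low-dimensional summaries, but they start from an additive log-likelihood. We have neither deletions nor additivity. In topological algebra there are representation results for certain compact divisible semigroups [1], and Lawson's theorem on finite-dimensional locally connected semilattices [10] is a precursor of our Lemma 3.1. From Gleason and Palais [6] we take the idea of obtaining local compactness from a configuration of maximal dimension.

## 2 Preliminaries

Short proofs appear in the main text. All others are in the appendix.

### 2.1 Stability and Memory

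A *cloud* is a finite multiset in $\Omega=[0,1]^d$. We write $A+B$ for union with multiplicity and $nA$ for $n$ copies of $A$. The cloud formed by a point $a$ or a tuple $x$ is $[a]$ or $[x]$. A *set function* is a real function of nonempty clouds, and $\|\cdot\|_\infty$ is the supremum over clouds of all sizes. We use the Euclidean norm on $\Omega$ and the maximum norm on feature spaces. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 2.1.** A set function $F$ is **stable** if, for some modulus $\omega$,

$$|F(C+[a])-F(C+[b])|\le\omega(|a-b|)\qquad\text{for all }C,a,b.$$

It has **memory** $m(n)$ if there are continuous maps $h_n:\Omega^n\to\mathbb R^{m(n)}$ such that

$$h_n(x)=h_n(y)\quad\Longrightarrow\quad F([x]+C)=F([y]+C)\ \text{ for every cloud }C.$$

A stable function has **small memory** if either $m(n)$ is bounded, or $m(n)=o(\log n)$ and $\omega(t)=O(t^\alpha)$ for some $\alpha>0$.

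Stability concerns one point at a time. Moving many points by tiny amounts may change $F$ greatly.

Consider a recurrence $s_j=T_j(s_{j-1},a_j)$ in $\mathbb R^m$ with continuous updates, whose output $\rho_n(s_n)$ is independent of the order. It has bounded memory, since we may take $h_n=s_n$. It is also stable if the states stay in a compact set and the update and readout are fixed continuous maps: feed the perturbed point last and use uniform continuity. This covers max-pooling, top-$k$ pooling, and every continuous commutative associative pooling on a compact subset of $\mathbb R^m$. Average-pooling networks, softmax pooling with fixed queries, and the networks (1) are also stable with bounded memory.

### 2.2 Indistinguishable Clouds

Fix a stable $F$. For $|A|=|B|$ define

$$D(A,B)=\sup_C|F(A+C)-F(B+C)|,$$

and write $A\equiv B$ when $D(A,B)=0$. On clouds of each size $D$ is a pseudometric, and

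$$D(A+C,B+C)\le D(A,B),\qquad D([x],[y])\le\sum_j\omega(|x_j-y_j|). \tag{2}$$

Moreover $h_n(x)=h_n(y)$ implies $[x]\equiv[y]$. The relation $\equiv$ respects addition, but cancellation can fail, as it does for max-pooling. This is the main difficulty below.

### 2.3 Tools from Topology and Convexity

We use the following known results.

- **Borsuk–Ulam** [4]. Let $X\subseteq\mathbb R^k$ be a bounded open set with $0\in X=-X$. If $m<k$, every continuous $f:\partial X\to\mathbb R^m$ satisfies $f(t)=f(-t)$ for some $t$.
- **Lefschetz.** Every continuous self-map of a contractible compact polyhedron has a fixed point.
- **Globalization** [19, Theorem 1.1], which rests on Goldbring's solution of the local Hilbert fifth problem [7]. A *local group* is a Hausdorff space $G$ with an identity, a continuous inversion, and a continuous product on an open subset of $G\times G$. The identity and inverse laws hold everywhere. If $xy$, $yz$ and one of $(xy)z$, $x(yz)$ are defined, then both are defined and equal. If $G$ is locally compact, some symmetric open neighborhood of the identity, with the products that remain in it, is also such a neighborhood in a Hausdorff topological group.
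- **Locally compact abelian groups** [16, Chapter 2]. Such a group has an open subgroup $\mathbb R^j\times C$ with $C$ compact. Every closed subgroup is the common kernel of the continuous characters that are trivial on it.
- **Steinitz** [8]. In any norm on $\mathbb R^\ell$, finitely many vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $\ell$.
- **Shapley–Folkman.** For finitely many sets $S_j\subseteq\mathbb R^\ell$, each point of $\sum_j\operatorname{conv}S_j$ is a sum of points $x_j\in\operatorname{conv}S_j$ with $x_j\in S_j$ for all but at most $\ell$ indices.

## 3 Universality Results

In the next three statements, $F$ is stable and has small memory. Neighborhoods are relative to $\Omega$. The compact set $K$ will later be the set near which a very large cloud has very many points.

### 3.1 Lending Points

The first step provides a limited substitute for deletion.

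**Lemma 3.1** (Lending Lemma). *Let $K\subseteq\Omega$ be nonempty and compact, $c\in\mathbb N$ and $\theta>0$. There are a neighborhood $U$ of $K$ that is a finite union of closed grid cubes, a cloud $P_0$ in $K$, and a cloud $L$ of the same size with $D(L,P_0)\le\theta$, with the following property. For every cloud $W$ in $U$ with $|W|\le c$ there is a cloud $Z_W$ such that*

$$L\equiv W+Z_W.$$

Thus a single cloud $L$ behaves exactly as though it contained any $c$ points of $U$ that we choose.

### 3.2 Local Linearization

**Theorem 3.2** (Local Linearization). *Let $K\subseteq\Omega$ be nonempty and compact, and let $\varepsilon>0$. There are a compact neighborhood $U$ of $K$, a cloud $P$ in $K$, a number $r>0$ and a continuous map*

$$\beta:\{(a,b)\in U^2:|a-b|\le r\}\to\mathbb R^\ell$$

*with two properties.*

1. *$\beta(a,b)+\beta(b,c)=\beta(a,c)$ whenever all three terms are defined.*
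2. *For any finite number of pairs $(a_j,b_j)$ in the domain of $\beta$,*

$$\Big|\sum_j\beta(a_j,b_j)\Big|\le1\quad\Longrightarrow\quad D\Big(P+\sum_j[a_j],\ P+\sum_j[b_j]\Big)\le\varepsilon.$$

The error does not grow with the number of pairs. The reason is that a few copies of $L$ form a reservoir which absorbs each exchange of $a_j$ for $b_j$ exactly. The positions of the reservoir give a locally compact local group, and $\beta$ records the displacement in linear coordinates. Steinitz's lemma orders the exchanges so that the reservoir never overflows.

### 3.3 Sum–Product UAT

Locally, $\beta(a,b)$ is a difference $f(a)-f(b)$. Globally it may have periods around loops in $U$, and the products record these periods. Let $\Psi(A)=(\sum_A\varphi,\prod_A\chi)$ denote the pooled vector in (1).

**Lemma 3.3** (Determination Lemma). *For every $\varepsilon>0$ there are continuous $\varphi:\Omega\to\mathbb R^p$ and $\chi:\Omega\to\mathbb D^q$, and a number $\kappa>0$, such that*

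$$|\Psi(A)-\Psi(B)|\le\kappa\quad\Longrightarrow\quad|F(A)-F(B)|\le\varepsilon$$

*for all nonempty clouds $A,B$. If $d=1$, one can take $q=0$.*

**Theorem 3.4** (Sum–Product UAT). *A bounded set function on $[0,1]^d$ is a uniform limit of stable functions with small memory if and only if it is a uniform limit of sum–product networks. If $d=1$, the same holds with sum-pooling alone.*

*Proof.* The vector $\Psi$ is a summary of bounded dimension. Replacing a point $a$ by $b$ changes it by at most $|\varphi(a)-\varphi(b)|+|\chi(a)-\chi(b)|$. Hence sum–product networks are stable with bounded memory.

Conversely, it suffices to approximate a stable small-memory $F$ with $\|F\|_\infty\le M$. Take $\Psi$ and $\kappa$ from Lemma 3.3, and set

$$\rho(z)=\min\Big\{M,\ \inf_B\Big(F(B)+\frac{2M}{\kappa}|z-\Psi(B)|\Big)\Big\}.$$

This function is bounded and Lipschitz. Let $z=\Psi(A)$. Terms with $|z-\Psi(B)|>\kappa$ are at least $M$, the other terms are at least $F(A)-\varepsilon$, and the term $B=A$ equals $F(A)$. So $\|F-\rho\circ\Psi\|_\infty\le\varepsilon$. $\square$

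## 4 Limitations of Stable Small-Memory Networks

We first show that both poolings in (1) are needed.

**Theorem 4.1.**

*(a) If $d\ge2$, there is a stable set function with memory $2$ and values in $[-1,1]$ that has distance at least $1$ from every function $\rho(|A|,\sum_A\varphi,\max_A\varphi)$ with $\varphi:\Omega\to\mathbb R^p$ continuous and $\rho$ arbitrary.*

*(b) For every $d$, the mean of the first coordinate has distance at least $1/2$ from every function $\rho(|A|,\prod_A\chi)$ with $\chi:\Omega\to\mathbb D^q$ continuous and $\rho$ Lipschitz.*

For clouds sampled from a shape, the number of samples is often meant to be irrelevant. Call $F$ **resolution-independent** if, for some modulus $\omega$ and all $n,j\ge1$,

$$F(nA)=F(A),\qquad |F(A+j[a])-F(A)|\le\omega(j/|A|)\quad\text{for }a\in A. \tag{3}$$

Let $\mu_A$ be the empirical probability measure of $A$, and let $d_W$ be the 1-Wasserstein metric. Put

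$$\Delta(A,B)=d_H(\operatorname{supp}A,\operatorname{supp}B)+d_W(\mu_A,\mu_B),$$

$$\operatorname{osc}F=\lim_{s\downarrow0}\ \sup_{\Delta(A,B)\le s}|F(A)-F(B)|.$$

A **max–average network** is a function $\rho(\max_A\varphi,\int\varphi\,d\mu_A)$, where $\varphi$ and $\rho$ are one-hidden-layer neural networks with a fixed continuous non-polynomial activation.

**Theorem 4.2.** *Let $F$ be bounded, stable and resolution-independent. Then*

$$\inf_{\psi\text{ stable, small memory}}\|F-\psi\|_\infty=\inf_{\psi\text{ max–average}}\|F-\psi\|_\infty=\tfrac12\operatorname{osc}F.$$

*In particular, such an $F$ is a uniform limit of stable small-memory models if and only if it is uniformly continuous for $d_H+d_W$.*

The competing models $\psi$ need not be resolution-independent. Neither metric appears in the hypotheses, so the two metrics of [2] arise from the memory constraint itself.

**Corollary 4.3.** *Let $d\ge2$, and let $F(A)$ be the minimum of $1$ and the length of a shortest closed tour through $A$. Every stable small-memory $\psi$ has $\|F-\psi\|_\infty\ge1/2$.*

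*Proof.* The function $F$ ignores multiplicities and is stable with $\omega(t)=2t$. It is $0$ on singletons and $1$ on sufficiently fine grids in arbitrarily small squares. Hence $\operatorname{osc}F=1$. $\square$

## 5 Conclusion

Among bounded stable models with small continuous memory, no pooling operation approximates more than sums and complex products do. On bounded, stable, resolution-independent targets, none improves on max and average together. A new pooling in this class may still be more efficient. It remains open whether the widths in Theorem 3.4 can be bounded in terms of the dimension, memory, modulus and accuracy alone, and whether the condition $o(\log n)$ can be relaxed to $o(n)$.

# Appendix

## A Lending Lemma

*Proof of Lemma 3.1.* Divide $\Omega$ into $J$ equal closed cubes of diameter $\delta=\sqrt d\,J^{-1/d}$. Choose $J$ and an integer $m\ge1$ such that

$$(m+1)c\,\omega(\delta)\le\theta,\qquad m(n)\le m\ \text{ for all }n\le(m+1)cJ.$$

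For bounded memory, let $m$ be a bound and take $J$ large. In the Hölder case, take $m=\lceil\log J\rceil$ with $J$ large.

Let $U$ be the union of the cubes that meet $K$. It is a neighborhood of $K$. Choose a point of $K$ in each of these cubes, and let $y^0$ be the tuple that lists each choice $c$ times. Let $Y$ be the set of tuples obtained from $y^0$ by moving at most $c$ entries within $\Omega$, each by at most $\delta$. This set is compact and star-shaped about $y^0$. Every $W$ in the statement is contained in $[y_W]$ for some $y_W\in Y$.

Put $P_0=(m+1)[y^0]$. By (2), every $x\in Y^{m+1}$ has $D([x],P_0)\le\theta$. It therefore suffices to find a point common to all the sets

$$E_W=\{x\in Y^{m+1}:[x]\equiv W+Z\text{ for some }Z\}.$$

These sets are compact, since $Z$ has a fixed size and $D$ is continuous by (2). They are unions of fibers of the summary map $h:Y^{m+1}\to\mathbb R^m$. Suppose they have no common point. Then the sets $T\setminus h(E_W)$ form an open cover of the compact set $T=h(Y^{m+1})$.

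This cover has a finite closed refinement with $m+1$ colors in which sets of the same color are disjoint. To construct it, take a fine cubical grid in $\mathbb R^m$. For color $j\in\{0,\dots,m\}$, translate the grid by $j/(m+1)$ times a cube's diagonal, shrink each cube slightly, and intersect with $T$. Each of the $m$ coordinates of a point is near a grid wall for at most one color, so some color covers the point.

For each set $Q$ of the refinement, choose $W(Q)$ with $Q\cap h(E_{W(Q)})=\varnothing$. Choose continuous $\lambda_Q:T\to[0,1]$ equal to $1$ on $Q$, with disjoint supports within each color. Define

$$f_j(z)=y^0+\sum_{Q\text{ of color }j}\lambda_Q(z)\,(y_{W(Q)}-y^0).$$

All values lie in the union $Y_0\subseteq Y$ of the finitely many segments from $y^0$ to the points $y_{W(Q)}$. The space $Y_0^{m+1}$ is a contractible compact polyhedron. Hence $x\mapsto(f_j(h(x)))_{j=0}^m$ has a fixed point $x$ in it.

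The point $h(x)$ belongs to some $Q$, say of color $j$. Then $x_j=y_{W(Q)}$, so $[x]$ contains $W(Q)$ and $x\in E_{W(Q)}$. This contradicts the choice of $W(Q)$. $\square$

## B Local Linearization Theorem

*Proof of Theorem 3.2.* Choose $k_0\ge1$ with $m(3^{k_0})<k_0$. Apply Lemma 3.1 with $c=10\cdot3^{k_0}$ and $\theta=\varepsilon/(12k_0)$ to obtain $U$, $L$ and $P_0$.

**Step 1: a maximal frame.** A *$k$-frame over a cloud $R$* consists of a bounded open set $X\subseteq\mathbb R^k$ with $0\in X=-X$, and a continuous map $u:\overline X\to U^{3^k}$, such that

$$R+[u(t)]\not\equiv R+[u(-t)]\qquad\text{for all }t\in\partial X.$$

A $0$-frame always exists, since its boundary is empty. No $k_0$-frame exists, by Borsuk–Ulam applied to $h_{3^{k_0}}\circ u$. Let $k<k_0$ be the largest index for which there is a $k$-frame $(X,u)$ over $4(k_0-k)L$. Put

$$n=3^k,\qquad R_i=\big(4(k_0-k-1)+2i\big)L\quad(i=0,1,2).$$

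Then $(X,u)$ is a frame over $R_2$, and there is no $(k+1)$-frame over $R_0$.

**Step 2: subtracting points.** A *difference* is an element $g=V-W$ of the free abelian group on $U$, where $V,W$ are clouds with $|V|=|W|$. We call this common cardinality the size of the representation. Every difference used below is written with size at most $30n\le c$, so Lemma 3.1 applies to it. For $i=1,2$ define

$$S_i(V-W)=R_{i-1}+L+Z_W+V.$$

This cloud plays the role of $R_i+V-W$. Since $L\equiv W'+Z_{W'}$, we have

$$S_i(V-W)\equiv R_{i-1}+V+W'+Z_W+Z_{W'}.$$

Together with the symmetric identity and (2), this gives

$$D\big(S_i(V-W),S_i(V'-W')\big)\le D(R_{i-1}+V+W',\ R_{i-1}+V'+W). \tag{4}$$

In particular, up to $\equiv$, the cloud $S_i(g)$ depends only on $g$, and $S_i(0)\equiv R_i$. We also have

$$D\big(S_i(g+V-W),S_i(g)\big)\le D(R_{i-1}+V,\ R_{i-1}+W), \tag{5}$$

$$S_i(g+V-W)+W\equiv S_i(g)+V. \tag{6}$$

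Here (5) follows from (4) and (2). For (6), write $g=V'-W'$ and use $Z_{W'+W}+W$ as $Z_{W'}$.

Define the even functions

$$N_i(g)=\max\{D(S_i(g),R_i),\ D(S_i(-g),R_i)\}.$$

By (4), moving one point of a representation by $\delta$ changes $N_i$ by at most $\omega(\delta)$. By (2) and (6) with $g=0$,

$$D(R_i+V,R_i+W)\le N_i(V-W). \tag{7}$$

Combining (5) for $i=2$ with (7) for $i=1$ gives

$$N_2(g+g')\le N_2(g)+N_1(g'),\qquad\text{and in particular }N_2\le N_1. \tag{8}$$

Write $g\approx g'$ if $g-g'=V-W$ for some $V,W$ of size at most $3n$ with $R_0+V\equiv R_0+W$. This relation is symmetric, and is preserved by negation and by adding a common difference. It need not be transitive. We use only the following consequence of (5).

> **Replacement rule.** Replacing a summand $g$ by $g'\approx g$ changes neither $S_i$, up to $\equiv$, nor $N_i$.

**Step 3: absorption.** Put $\Phi(t)=[u(t)]-[u(-t)]$, so that $\Phi(-t)=-\Phi(t)$. By (7) and compactness, there is $\eta>0$ with $N_2\circ\Phi\ge\eta$ on $\partial X$. Replace $X$ by the component of $0$ in $\{t\in X:N_2(\Phi(t))<\eta\}$. The new $X$ is open, symmetric and connected, and we still have $N_2\circ\Phi\ge\eta$ on $\partial X$.

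*Claim. Let $v_s,w_s$, for $0\le s\le1$, be paths in $U^{2n}$ with $v_0=w_0$. Put $g_s=[v_s]-[w_s]$. If $N_2(g_s)<\eta$ for all $s$, then $g_1\approx\Phi(t)$ for some $t\in X$.*

To prove this, define a continuous map $u':\overline X\times[-1,1]\to U^{3n}$ by

$$u'(t,s)=\begin{cases}(u(t),v_s),&s\ge0,\\ (u(t),w_{-s}),&s\le0.\end{cases}$$

It is not a frame over $R_0$. So there is a boundary point $(t,s)$ of $X\times(-1,1)$, which by symmetry we may take with $s\ge0$, such that

$$R_0+[u(t)]+[v_s]\equiv R_0+[u(-t)]+[w_s].$$

Thus $g_s\approx\Phi(-t)$. It follows that $N_2(\Phi(-t))<\eta$, so $t\notin\partial X$. Hence $s=1$, which proves the claim.

The compact set $\{t\in\overline X:N_2(\Phi(t))\le\eta/2\}$ lies in the connected open set $X$. It is therefore contained in a compact path-connected set $X_1\subseteq X$. Choose $0<\gamma\le\min(\eta/2,\varepsilon/3)$ with $N_2\circ\Phi\le\eta-\gamma$ on $X_1$, and let

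$$\mathcal A=\{\Phi(t):t\in X,\ N_1(\Phi(t))<\gamma\}.$$

This set is symmetric and contains $0$. By (8), all its parameters $t$ lie in $X_1$. It has two further properties.

**(A1)** *If $x,y\in\mathcal A$ and $N_1(x+y)<\gamma$, then $x+y\approx z$ for some $z\in\mathcal A$.*

Move the parameter of the first summand from $0$ to its final value within $X_1$, and then do the same for the second. By (8), $N_2<\eta$ along this path. The claim gives $x+y\approx\Phi(t)$, and the replacement rule gives $N_1(\Phi(t))<\gamma$.

**(A2)** *If $r$ is small enough, $a,b\in U$ and $|a-b|\le r$, then $[a]-[b]\approx z$ for some $z\in\mathcal A$.*

Take $r$ less than the side of the grid, with $\omega(r)<\gamma$. The cubes containing $a$ and $b$ meet at a point of the coordinate box spanned by $a$ and $b$. This gives a path $a_s$ in $U$ from $b$ to $a$ that stays within $r$ of $b$. Along it,

$$N_2([a_s]-[b])\le N_1([a_s]-[b])\le\omega(r)<\gamma.$$

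Pad both tuples with equal constant entries, and apply the claim and the replacement rule.

**Step 4: a local group.** The function $N_1$ need not satisfy a triangle inequality. We obtain one by a variant of the Birkhoff–Kakutani construction. Put $N=\min(N_1,\gamma)$ and

$$\|g\|=\sup_{x\in\mathcal A}\big(N(x+g)-N(x)\big).$$

Then $\|0\|=0$, $\|-g\|=\|g\|$ and $\|g\|\ge N(g)$. The replacement rule and the bound for moving one point carry over to $\|\cdot\|$. Moreover,

$$\|y+g\|\le\|y\|+\|g\|\qquad\text{for }y\in\mathcal A. \tag{9}$$

For this it suffices to show that $N(x+y+g)-N(x+y)\le\|g\|$ for all $x\in\mathcal A$. If $N(x+y)=\gamma$, the left side is nonpositive. Otherwise (A1) lets us replace $x+y$ by an element of $\mathcal A$, and the bound holds by definition.

Let $\mathcal A'=\{x\in\mathcal A:\|x\|<\gamma/2\}$. For $x,y\in\mathcal A'$, (9) gives $N_1(x\pm y)<\gamma$. By (A1), each of $x\pm y$ can be replaced by an element of $\mathcal A$. So (9) also holds with $x\pm y$ in place of $y$. Consequently $\|x-y\|$ is a pseudometric on $\mathcal A'$, and both

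$$\|(x+y)-(x'+y')\|\qquad\text{and}\qquad\big|\,\|x+y\|-\|x'+y'\|\,\big|$$

are at most $\|x-x'\|+\|y-y'\|$ there.

Let $G$ be the associated metric space. When $\|x+y\|<\gamma/2$, define the sum of the classes of $x$ and $y$ as the class of any $z\in\mathcal A$ with $z\approx x+y$. By the last two bounds, this operation is well defined and continuous on an open domain. It is commutative, has identity $0$, and has the isometry $x\mapsto-x$ as inversion.

Suppose the sums of $x,y$ and of $y,w$ are defined. Each bracketing of the triple sum is then defined exactly when $\|x+y+w\|<\gamma/2$. By the replacement rule, the two results are at distance zero. Hence $G$ is a local group.

It is locally compact. Indeed, for $\gamma'<\gamma/2$ the set $\{t\in\overline X:\|\Phi(t)\|\le\gamma'\}$ is compact. It misses $\partial X$, because $N_2\le N_1\le\gamma'<\eta$ on its image. It therefore maps continuously onto the closed ball of radius $\gamma'$ about $0$ in $G$.

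**Step 5: linear coordinates.** By the globalization theorem, some open ball $G_0$ about $0$ in $G$ is an open subset of a topological group $H$. We take $G_0$ small enough that the sum in $G$ of any two of its elements is defined and agrees with their product in $H$. Replace $H$ by the open subgroup generated by $G_0$. Then $H$ is locally compact and abelian.

Take an open subgroup $H_0=\mathbb R^j\times C$ of $H$ with $C$ compact. The characters of $C$ separate points, so they generate its topology. Using finitely many of them, we obtain an integer $\ell\ge1$, a number $\tau\in(0,1/2)$ and a continuous homomorphism

$$\Theta:H_0\to\mathbb R^j\times(\mathbb R/\mathbb Z)^{\ell-j}$$

such that

$$x\in H_0,\quad\Theta(x)\in\operatorname{pr}\big([-\tau,\tau]^\ell\big)\quad\Longrightarrow\quad x\in G_0. \tag{10}$$

Here $\operatorname{pr}$ is the quotient map from $\mathbb R^\ell$.

For small $r$ and $|a-b|\le r$, let $e(a,b)\in G$ be the class of an element $z\approx[a]-[b]$ given by (A2). By the replacement rule and the bound for moving points, $e$ is well defined and continuous, and $\|z\|\le\omega(r)$. Shrink $r$ so that $e(a,b)\in G_0\cap H_0$ and

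$$\Theta(e(a,b))=\operatorname{pr}\beta(a,b),\qquad|\beta(a,b)|\le\frac{\tau}{4\ell}.$$

This determines a continuous map $\beta$. The replacement rule gives $e(a,b)+e(b,c)=e(a,c)$. Thus $\beta(a,b)+\beta(b,c)-\beta(a,c)$ lies in the kernel of $\operatorname{pr}$ and has norm less than $1$, so it vanishes. This is property 1.

**Step 6: exchanging arbitrarily many points.** Consider $M$ pairs with $|\sum_i\beta(a_i,b_i)|\le\tau/2$. Subtracting their mean from the vectors $\beta(a_i,b_i)$ leaves vectors of norm at most $\tau/(2\ell)$ with sum zero. By Steinitz's lemma, we can order the pairs so that every partial sum of the original vectors has norm at most $\tau$. By (10), every partial sum of the $e(a_i,b_i)$ in $H$ then lies in $G_0$.

Set $z_0=0$. Using (A2) and (A1), choose successively $y_i,z_i\in\mathcal A'$ with

$$y_i\approx[a_i]-[b_i],\qquad z_i\approx z_{i-1}+y_i.$$

The induction can always continue, because $z_i$ represents the $i$-th partial sum, which lies in $G_0$. The replacement rule and (6) give the exact relation

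$$S_1(z_{i-1})+[a_i]\equiv S_1(z_i)+[b_i].$$

Put $A=\sum_i[a_i]$ and $B=\sum_i[b_i]$. Applying these relations in turn gives $R_1+A\equiv S_1(z_M)+B$. Therefore

$$D(R_1+A,R_1+B)\le N_1(z_M)<\gamma\le\varepsilon/3.$$

The cloud $R_1$ consists of at most $4k_0$ copies of $L$. Let $P$ consist of the same number of copies of $P_0$. Then $D(R_1,P)\le\varepsilon/3$, and so $D(P+A,P+B)\le\varepsilon$. Multiplying $\beta$ by $2/\tau$ gives property 2. $\square$

## C Determination Lemma

*Proof of Lemma 3.3.* Suppose the statement fails for some $\varepsilon$. Let $i$ range over the choices of finitely many real and disc-valued features together with a tolerance $\kappa$. These choices are directed by adding features and decreasing $\kappa$. For each $i$, choose a violating pair $A_i,B_i$.

Fix an ultrafilter containing all tails of this directed set. Limits are taken along it, and "eventually" means on a set belonging to it. We have $|F(A_i)-F(B_i)|>\varepsilon$, while

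$$\sum_{A_i}f-\sum_{B_i}f\to0,\qquad\prod_{A_i}\chi-\prod_{B_i}\chi\to0 \tag{11}$$

for all continuous $f:\Omega\to\mathbb R$ and $\chi:\Omega\to\mathbb D$. Taking $f=1$ shows that $|A_i|=|B_i|$ eventually.

**Step 1: a first matching.** Let $(\lambda_j)$ be a finite partition of unity whose supports have diameter at most $\delta$. Eventually $\sum_j|\sum_{A_i}\lambda_j-\sum_{B_i}\lambda_j|<1$. For a subcloud $T$ of $A_i$, sum over the indices $j$ for which $\lambda_j$ is positive somewhere on $T$. This gives

$$|T|<1+\#\{b\in B_i:\operatorname{dist}(b,T)\le\delta\}.$$

By Hall's marriage theorem, there is a perfect matching with displacements at most $\delta$. So we can fix matchings between $A_i$ and $B_i$ whose largest displacement tends to zero.

**Step 2: localization.** Let $K$ be the set of points all of whose neighborhoods contain a number of points of $A_i$ tending to infinity. It is compact, and the $B_i$ define the same set. Any compact set disjoint from $K$ eventually contains a bounded number of points. If $K$ were empty, Step 1 and (2) would give $F(A_i)-F(B_i)\to0$. So $K\ne\varnothing$.

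Apply Theorem 3.2 with $\varepsilon/2$ to obtain $U,P,r,\beta$, and put $s=r/3$. Choose a finite set $V\subseteq K$ that contains the points of $P$ and whose open $s$-balls cover $K$. Choose a neighborhood $O\subseteq U$ of $K$ that is a finite union of closed cubes and is covered by these balls.

Delete every matched pair with an end outside $O$, leaving clouds $A_i',B_i'$. Eventually the number of deleted pairs is constant, and the two deleted clouds converge to the same finite cloud. We obtain three facts.

- **(i)** $|F(A_i)-F(B_i)|\le D(A_i',B_i')+o(1)$.
- **(ii)** $\sum_{A_i'}f-\sum_{B_i'}f\to0$ for every continuous $f:O\to\mathbb R$.
- **(iii)** $\prod_{A_i'}\chi\big/\prod_{B_i'}\chi\to1$ for every continuous $\chi$ from $O$ to the unit circle.

Fact (i) follows from (2), and (ii) from (11) and Tietze's extension theorem. For (iii), extend $\chi$ to a continuous map $\Omega\to\mathbb D$ that has modulus one at the finitely many limits of deleted points. The two deleted products then have the same nonzero limit, and can be cancelled in (11).

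When $d=1$, run the argument with real features only. In that case $O$ is a finite union of intervals. Every $\chi$ in (iii) is then $e^{\mathrm i f}$ for a continuous real $f$, so (iii) follows from (ii). The rest of the proof uses only (i)–(iii).

**Step 3: labels.** Choose a partition of unity $(\lambda_v)_{v\in V}$ on $O$ such that the closed support of $\lambda_v$ lies in the open $s$-ball about $v$ and avoids $V\setminus\{v\}$. Then $\lambda_v=1$ near $v$. Call $v$ an *admissible label* for $a$ if $\lambda_v(a)>0$. With $\mathbf e_v$ the standard basis of $\mathbb Z^V$, define

$$w(a,v)=(\mathbf e_v,\beta(a,v))\in\mathbb Z^V\times\mathbb R^\ell,\qquad f(a)=\sum_{v\text{ admissible}}\lambda_v(a)\,w(a,v).$$

The map $f$ is continuous on $O$. By Shapley–Folkman, the points of any cloud in $O$ can be given admissible labels $v(a)$ so that $\sum w(a,v(a))$ differs from $\sum f(a)$ by a bounded amount, with a bound independent of the cloud. Label $A_i'$ and $B_i'$ in this way. By (ii),

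$$z_i=\sum_{a\in A_i'}w(a,v(a))-\sum_{b\in B_i'}w(b,v(b))$$

is eventually bounded. It therefore converges to some $z\in\mathbb Z^V\times\mathbb R^\ell$.

**Step 4: periods.** Let $\Pi$ be the subgroup generated by the elements

$$w(v',v)-w(v',v')=(\mathbf e_v-\mathbf e_{v'},\beta(v',v)),\qquad v,v'\in V,\quad|v-v'|\le2s.$$

By property 1 of $\beta$, this set of generators is closed under negation. The same property shows that $w(a,v)-w(a,v')\in\Pi$ for any two admissible labels of $a$.

Let $\xi$ be a continuous character of $\mathbb Z^V\times\mathbb R^\ell$ that is trivial on $\Pi$. Then $\chi(a)=\xi(w(a,v))$ does not depend on the admissible label $v$, and is continuous on $O$. Fact (iii) gives $\xi(z)=1$. Hence $z$ lies in the closure of $\Pi$. So there is a finite list of pairs $(v_j,v_j')$ in $V$, with $|v_j-v_j'|\le2s$, such that

$$z+\sum_j\big(w(v_j',v_j')-w(v_j',v_j)\big)=(0,\sigma),\qquad|\sigma|<1. \tag{12}$$

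**Step 5: a better matching.** Put $P'=\sum_j[v_j']$. The cloud $P+P'$ is fixed and supported on $V\subseteq K$. We can therefore remove from each of $A_i'$ and $B_i'$ a subcloud converging to $P+P'$. Each removed point is eventually labelled by its limit, because $\lambda_v=1$ near $v$. So the removal does not change the limit of $z_i$.

Now insert $P'$ into both clouds. Label its $j$-th point by $v_j'$ in the first cloud and by $v_j$ in the second. Call the results $A_i''$ and $B_i''$. By (2),

$$D(A_i',P+A_i'')\to0,\qquad D(B_i',P+B_i'')\to0. \tag{13}$$

By (12), the difference between the $w$-sums of $A_i''$ and $B_i''$ tends to $(0,\sigma)$. In particular, each label eventually occurs equally often in the two clouds.

Match points with equal labels. A pair $(a,b)$ with label $v$ has $|a-b|\le3s=r$ and $\beta(a,b)=\beta(a,v)-\beta(b,v)$. The sum of $\beta$ over this matching therefore tends to $\sigma$. Theorem 3.2 now gives $D(P+A_i'',P+B_i'')\le\varepsilon/2$ eventually. Together with (13) and (i), this contradicts $|F(A_i)-F(B_i)|>\varepsilon$. $\square$

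## D Necessity of Both Poolings

*Proof of Theorem 4.1.* (a) Let $c:[0,1]\to\Omega$ traverse a circle once. Choose a continuous $\chi:\Omega\to\mathbb D$ with $\chi(c(t))=e^{2\pi\mathrm it}$, and put $F(A)=\operatorname{Re}\prod_A\chi$. This function is stable and has memory $2$.

Given $\varphi:\Omega\to\mathbb R^p$, set $f(t)=(\varphi(c(t)),t)$. We halve the increments of $f$, as in the Hobby–Rice theorem [9]. For $x$ on the unit sphere of $\mathbb R^{p+2}$, put $t_0=0$ and $t_j=x_1^2+\dots+x_j^2$. The map

$$x\mapsto\sum_j\operatorname{sign}(x_j)\big(f(t_j)-f(t_{j-1})\big)\in\mathbb R^{p+1}$$

is odd and continuous, so it has a zero. All the increments together sum to $(0,1)$. At the zero, those with $x_j>0$ therefore sum to $(0,1/2)$.

Let $A$ and $B$ consist of the points $c(t_j)$ and $c(t_{j-1})$, respectively, for these $j$. They have equal sizes, equal $\varphi$-sums and opposite $\chi$-products. Let $C$ be $A+B$ together with one more point of the circle, chosen so that $\prod_{A+C}\chi=1$. Then $A+C$ and $B+C$ have the same size, support and $\varphi$-sum, while $F$ takes the values $1$ and $-1$ on them.

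(b) For each component $\chi_j$ that is not of modulus one throughout $\Omega$, put into a cloud $C$ a point where $|\chi_j|<1$. Let $A=C+M[0]$ and $B=C+M[(1,0,\dots,0)]$. By Dirichlet's simultaneous approximation theorem, there is a sequence $n\to\infty$ along which the products of all unimodular components over $nA$ and $nB$ tend to $1$. The other products tend to $0$. The two outputs thus differ by $o(1)$, while the two means differ by $M/(M+|C|)$. Let $M\to\infty$. $\square$

## E Optimality of Max–Average Networks

*Proof of Theorem 4.2.* Max–average networks are stable with bounded memory. It therefore suffices to bound their best error above, and the error of every stable small-memory model below, by $\frac12\operatorname{osc}F$. We use one modulus $\omega$ for both stability and (3).

**Upper bound.** Let $\mathcal K(\Omega)$ and $\mathcal P(\Omega)$ be the compact metric spaces of nonempty compact subsets and of probability measures. On their product define the continuous function

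$$F_\lambda(K,\mu)=\inf_B\Big(F(B)+\lambda\,d_H(K,\operatorname{supp}B)+\lambda\,d_W(\mu,\mu_B)\Big).$$

Since $F$ is bounded, as $\lambda\to\infty$ we have, uniformly in $A$,

$$F(A)-\operatorname{osc}F-o(1)\le F_\lambda(\operatorname{supp}A,\mu_A)\le F(A).$$

By [2, Lemma 3.2], maxima and integrals of one-hidden-layer networks separate the points of $\mathcal K(\Omega)$ and $\mathcal P(\Omega)$ respectively, and include nonzero constants. By [2, Theorem 3.1], one-hidden-layer networks applied to such a separating family on a compact Hausdorff space are dense in the continuous functions. So max–average networks approximate $F_\lambda+\frac12\operatorname{osc}F$ arbitrarily well, which gives the upper bound.

**Lower bound.** By (3), for each fixed finite support, $F$ is well defined on positive rational weights and extends continuously to positive real weights. The extension is invariant under scaling. Raising one weight by a fraction $t$ of the total mass changes it by at most $\omega(t)$.

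A model with finite error is bounded. By Theorem 3.4 it is thus enough to consider a sum–product network $\psi=\rho\circ\Psi$, with widths $p$ and $q$. Put $E=\|F-\psi\|_\infty$. Choose sequences of clouds with

$$\Delta(A_i,B_i)\to0,\qquad|F(A_i)-F(B_i)|\to\operatorname{osc}F.$$

After passing to a subsequence, their supports converge to a compact set $K$. Fix $\delta>0$, and let $K_\delta$ be the closed $\delta$-neighborhood of $K$ in $\Omega$. Choose a set $Q\subseteq K_\delta$ of at most $p+q$ points with two properties:

- $\varphi(Q)$ has the same linear span as $\varphi(K_\delta)$.
- Each $\chi_j$ that is not unimodular on $K_\delta$ has modulus less than one somewhere on $Q$.

For large $i$, both clouds lie in $K_\delta$, and each has a point within $2\delta$ of every point of $Q$. So $iA_i+Q$ is obtained from $iA_i$ by duplicating $|Q|$ points and moving the duplicates by at most $2\delta$. Hence

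$$|F(iA_i+Q)-F(A_i)|\le(p+q)\big(\omega(1/i)+\omega(2\delta)\big), \tag{14}$$

and likewise for $B_i$.

The $\varphi$-means of $iA_i+Q$ and $iB_i+Q$ differ by a vector that tends to zero and lies in the span of $\varphi(Q)$. Write it as a combination of the vectors $\varphi(a)$, $a\in Q$, with coefficients tending to zero. Add the negative parts of the coefficients as masses to the first empirical measure, and the positive parts to the second. We obtain finitely supported measures $\mu_i,\nu_i$ on $K_\delta$, both positive at every point of $Q$, with

$$\int\varphi\,d\mu_i=\int\varphi\,d\nu_i .$$

This adjustment changes the values of $F$ by $o(1)$.

Fix $i$. For each $\chi_j$ that is unimodular on $K_\delta$, write $\chi_j=e^{2\pi\mathrm i\vartheta_j}$ on the two finite supports. By Dirichlet's theorem, there is a sequence $n\to\infty$ along which the following numbers all tend to $0$ modulo $1$: the weights of $n\mu_i$ and $n\nu_i$, and the integrals $n\int\vartheta_j\,d\mu_i$ and $n\int\vartheta_j\,d\nu_i$.

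Round the weights of $n\mu_i$ and $n\nu_i$ to the nearest integers, obtaining clouds $A^{(n)}$ and $B^{(n)}$. Their $\varphi$-sums differ by $o(1)$. Their unimodular products tend to $1$. All their other products tend to $0$, because the multiplicities on $Q$ tend to infinity. Since $\rho$ is Lipschitz, $\psi(A^{(n)})-\psi(B^{(n)})\to0$. Also $F(A^{(n)})\to F(\mu_i)$ and $F(B^{(n)})\to F(\nu_i)$. Therefore

$$|F(\mu_i)-F(\nu_i)|\le2E.$$

Letting $i\to\infty$ and using (14) gives $\operatorname{osc}F\le2E+2(p+q)\,\omega(2\delta)$. Letting $\delta\to0$ completes the proof. $\square$
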